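# Using the $k$-nearest neighbor lists to recover a rough or singular support up to homeomorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe a random sample of size $n$ only through the ordered lists of the $k$ nearest neighbors of its points. We prove that these lists, with $k$ of order $\log n$, determine the support up to homeomorphism with high probability, provided that the measure is doubling and the support is locally bi-Lipschitz to a polyhedron without isolated points. This allows corners, singularities, an unknown dimension, and densities that vanish on the boundary like a power of the distance.

If every point is the center of a chart of mass at least $v$, a sample of size $Cv^{-1}\log(1/v)$ suffices. Here $C$ depends only on the model polyhedron and on the Lipschitz and doubling constants. This order is optimal, even for estimators that see the coordinates.

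For doubling measures on quasisymmetric images of such polyhedra, and $\log n\ll k\ll n$, an algorithm with no other input eventually returns a simplicial complex homeomorphic to the support. The constants are not explicit and the algorithm is an exhaustive search. Finally, under the hypotheses of Aaron's work on the restricted Delaunay complex, no estimator of the homeomorphism type is consistent in dimension $d\ge2$.

**key words:** Nearest neighbors, Support estimation, Topological data analysis, Doubling measure.

## 1 Introduction, notations and hypotheses

### 1.1 Introduction

Consider independent observations $X_1,\dots,X_n$ of an unknown probability measure $\mu$ with compact support $S$. We wish to find $S$ up to homeomorphism. Homology is not enough for this: a segment, a tripod and a ball all have the homology of a point.

For homology much is known. Niyogi, Smale and Weinberger [19] recover the homology of a $d$-dimensional submanifold of reach $\tau$ and bounded volume from a number of uniform observations of order $\tau^{-d}\log(1/\tau)$. This order cannot be improved [7]. The homotopy type of many nonsmooth sets can also be recovered [8].

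Guarantees up to homeomorphism are more demanding. The theorem of Edelsbrunner and Shah [13] concerns a Delaunay complex restricted to the unknown set. The results of [2, 3, 6, 20] assume smoothness and use coordinates. For singular supports, there are results on metric graphs [4] and on the stratified homotopy type of spaces with two strata [17].

Aaron [1] proposed to replace the radius used by such methods with a number $k$ of neighbors, so that the scale adapts to the density. She studied the Delaunay complex restricted to the $k$-nearest neighbor graph, with $k$ of order $\log n$. In simulations it was homeomorphic to $S$, but no proof was found. She also left open the cases of a density vanishing on the boundary, of a lower-dimensional support, and of an unknown dimension.

We show that this number of neighbors does carry the homeomorphism type, in all three cases. We do not use the Delaunay complex, nor even the distances. Our data are the following.

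**Definition 1.** For each $i$, order the indices $j\neq i$ by increasing distance from $X_i$ to $X_j$, breaking ties by index, and keep the first $k$. Put $u_{ij}=l/k$ if $j$ is in position $l$ of this list, $u_{ii}=0$, and $u_{ij}=1$ otherwise. The array $u=(u_{ij})$ is the *neighbor table*.

Data of this kind are used in ordinal embedding [5, 24], where the points fill a Euclidean domain of known dimension and are recovered up to a similarity. Here $S$ is a metric space and no ambient space is needed.

Section 2 gives an estimator with error probability at most $C(n/k)e^{-k/C}$ under two local hypotheses, stated below. They hold for doubling measures on supports that are locally bi-Lipschitz to a polyhedron without isolated points. To our knowledge, no sample size bound for the homeomorphism type was known in this generality, even from coordinates.

Section 3 proves the deterministic result behind this bound: two spaces that have controlled charts and fit the same table precisely enough are homeomorphic. The precision needed does not depend on the size of the spaces.

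Section 4 gives an algorithm that returns a simplicial complex, for doubling measures on quasisymmetric images of such polyhedra. Section 5 proves that the sample size is optimal, and that the hypotheses of [1] are too weak for any estimator.

Several ideas are borrowed. Gluing nearby local homeomorphisms goes back to Cheeger and Kister [10] and is central in Perelman's stability theorem [16]. We use it through Siebenmann's deformation theorem [21]. What we add is the construction of the local homeomorphisms from ranks, and a gluing that is uniform in the number of charts and in their relative sizes. Measuring distances by the mass of balls is an idea of David and Semmes [11], and the radius $r_m$ below is used in [9]. The selection rule of Section 4 and the diagonal argument of Section 5 are in the spirit of [12].

### 1.2 Hypotheses and notations

Throughout, $S$ is a compact metric space and $\mu$ is a Borel probability measure without atoms whose support is $S$. We use the following notations.

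- In any metric space, $|xy|$ is the distance, $B(x,r)$ is the open ball, and $\bar B(x,r)=\{y:|xy|\le r\}$.
- A *polyhedron* is the union of a finite geometric simplicial complex, with the Euclidean distance.
- An *open embedding* is a continuous, injective and open map.
- $\mu$ is *$D$-doubling* if $\mu(B(x,2r))\le D\mu(B(x,r))$ for all $x$ and $r$.
- For $0<m<1$, $r_m(x)=\sup\{r:\mu(B(x,r))\le m\}$. This function is positive and $1$-Lipschitz, and $\mu(B(x,r_m(x)))\le m$.

For $s,t\ge0$, put $\bar s=\min(s,1)$ and $\bar t=\min(t,1)$. For $L\ge1$ and $0\le\delta\le 1$, we write $s\sim_{L,\delta}t$ when
$$\bar s\le L(\bar t+\delta)^{1/L}\qquad\text{and}\qquad \bar t\le L(\bar s+\delta)^{1/L},$$
and $s\sim_L t$ when this holds with $\delta=0$. The relation is preserved when $L$ increases. Moreover $s\sim_{L,\delta}t$ and $t\sim_L w$ imply $s\sim_{L',\delta}w$, with $L'$ depending only on $L$.

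Given a polyhedron $P$, a *$(P,L)$-chart* of a ball $B(x,r)$ is an open embedding $\psi:B(x,r)\to P$ such that $|\psi(y)\psi(z)|\sim_L|yz|/r$ for all $y,z$ in the ball.

Our hypotheses at mass $m$ are:

- **H1:** For all $x\in S$ and $0<t\le1$, $\;(t/L)^L\,m\le\mu(B(x,t\,r_m(x)))\le L\,t^{1/L}m$.
- **H2:** Every ball $B(x,r_m(x))$ has a $(P,L)$-chart.

Note that **H1** says that $\mu(B(x,s))/m\sim_L s/r_m(x)$ for all $s>0$. The polyhedron $P$ is only a catalogue of local models. For manifolds with boundary of unknown dimension between $1$ and $d$, one takes a disjoint union of cubes of dimensions $1,\dots,d$.

## 2 Choosing the number of neighbors

**Theorem 1.** *For every polyhedron $P$ and every $L\ge1$ there is a constant $C$ with the following property. For all $1\le k<n$ there is an estimator $T$, which is a function of the neighbor table, such that*
$$\mathbb P\big(T\text{ is not the homeomorphism type of }S\big)\le C\,\frac nk\,e^{-k/C}$$
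*whenever $(S,\mu)$ satisfies **H1** and **H2** with $P$, $L$ and $m=k/n$.*

**Corollary 1.** *Let $P$ be a polyhedron without isolated points, and let $\mu$ be $D$-doubling. Suppose that every $x\in S$ has a radius $\tau(x)$ with $\mu(B(x,\tau(x)))\ge v$, where $0<v<1$, and an open embedding $\psi:B(x,\tau(x))\to P$ such that*
$$\Lambda^{-1}|yz|/\tau(x)\le|\psi(y)\psi(z)|\le\Lambda|yz|/\tau(x).$$
*Then **H1** and **H2** hold for all $m<v$, with $L$ depending only on $P,\Lambda,D$. Consequently there is $C'=C'(P,\Lambda,D)$ such that:*

*(i) if $k=\lceil C'\log n\rceil$, then almost surely $T$ is correct for all large $n$;*

*(ii) if $0<\gamma<1$, $n\ge C'v^{-1}\log\big(2/(v\gamma)\big)$ and $k=\lfloor nv/2\rfloor$, then $T$ is correct with probability at least $1-\gamma$.*

*Remark 1:* For a $d$-dimensional Lipschitz manifold with charts of radius $\tau$ and a density bounded above and below, $v$ is of order $\tau^d$. We then obtain the homeomorphism type at the sample size required in [19] for the homology of a smooth manifold. For a Lipschitz domain with a density comparable to $\operatorname{dist}(x,\partial S)^\beta$, $\beta\ge0$, the mass $v$ is of order $\tau^{d+\beta}$.

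*Remark 2:* Theorem 1 goes beyond Corollary 1. Suppose that $S$ is the image of $P$ by a homeomorphism which is Hölder together with its inverse. Suppose also that $\mu(B(x,s))$ lies, up to constants, between two positive powers of $s$ for $s\le1$. For $m_0\le m\le1/2$ the radius $r_m$ is bounded above and below, so **H1** and **H2** hold with $L$ depending on $m_0$. This covers cusps and mixtures of different dimensions, with $k$ proportional to $n$.

*Remark 3:* Theorem 1 cannot always return a complex. Some closed manifolds have Lipschitz charts [22] but no triangulation [18].

The estimator looks for any space that explains the table, in the following sense.

**Definition 2.** A *$(P,A,\delta)$-realization* of a table $u$ consists of a compact metric space $Z$, a positive $1$-Lipschitz function $r$ on $Z$, and points $z_1,\dots,z_n\in Z$, such that:

- **R1:** every ball $B(z,r(z))$ has a $(P,A)$-chart;
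- **R2:** every $z\in Z$ is at distance at most $\delta r(z)$ from some $z_i$;
- **R3:** $|z_iz_j|/r(z_i)\sim_{A,\delta}u_{ij}$ for all $i,j$.

**Lemma 1.** *Assume **H1** with $m=k/n$, and let $0<\delta\le1/2$. Then $(S,r_m,(X_i))$ satisfies **R2** and **R3** with $A=8L$, except on an event of probability at most $C_L\,n\,\delta^{-L}\exp(-k\delta^L/C_L)$, where $C_L$ depends only on $L$.*

*Proof.* Write $r=r_m$.

**First step: R2.** Take a maximal family of disjoint balls $B(y,\delta r(y)/10)$. Each has mass at least $m(\delta/10L)^L$. Hence there are at most $(n/k)(10L/\delta)^L$ of them, and each misses the sample with probability at most $\exp(-k(\delta/10L)^L)$.

Suppose that none misses it, and let $x\in S$. The ball $B(x,\delta r(x)/10)$ meets a ball of the family, with center $y$. Then $|xy|\le\delta(r(x)+r(y))/10$, and the Lipschitz property gives $r(y)\le2r(x)$. A sample point of that ball is within $\delta r(x)/2$ of $x$.

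**Second step: R3.** Let $N_i(t)$ be the number of $j\ne i$ with $|X_iX_j|<t\,r(X_i)$. Given $X_i$, this variable is binomial. For $t\le1$ its mean lies between $\frac k2(t/L)^L$ and $kLt^{1/L}$. By Chernoff's inequality,
$$\tfrac k4(t/L)^L\le N_i(t)\le2kLt^{1/L}\tag{1}$$
holds for all $i$ and all powers of two $t\in[\delta/2,1]$, except with probability at most $2n\log_2(4/\delta)\exp(-k(\delta/2L)^L/16)$.

Assume (1), and put $t_{ij}=\min(1,|X_iX_j|/r(X_i))$. If $t_{ij}+\delta\le1/2$, choose a power of two $t$ between $t_{ij}+\delta$ and $2(t_{ij}+\delta)$. Then
$$u_{ij}\le N_i(t)/k\le4L(t_{ij}+\delta)^{1/L}.$$
If $t_{ij}+\delta>1/2$, the final bound is trivial.

If $t_{ij}\ge\delta$, choose a power of two $t\in(t_{ij}/2,t_{ij}]$. The points counted by $N_i(t)$ are strictly closer to $X_i$ than $X_j$ is. So $u_{ij}\ge\frac14(t/L)^L$, which gives $t_{ij}\le8L\,u_{ij}^{1/L}$. If $t_{ij}<\delta$, then $t_{ij}\le\delta^{1/L}$. These bounds give **R3**. $\square$

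*Proof of Theorem 1.* By Theorem 2, proved in Section 3, there is $\delta=\delta(P,L)\le1/2$ such that any two $(P,8L,\delta)$-realizations of the same table are homeomorphic. Let $T(u)$ be their common type if a realization exists, and anything otherwise. By **H2** and Lemma 1, $S$ itself is a realization, except with probability at most $C_1ne^{-k/C_1}$, where $C_1=C_1(P,L)$. Since $ke^{-k/2C_1}$ is bounded, this is at most $C(n/k)e^{-k/C}$. $\square$

Corollary 1 requires two more lemmas.

**Lemma 2.** *For every polyhedron $P$ there is $\Lambda_P$ with the following property. Every open set $U\subset P$ of diameter at most $t\le2$ has an open embedding in $P$ which multiplies all distances by one factor, lying between $1/(\Lambda_Pt)$ and $\Lambda_P/t$.*

*Proof.* Let $b_w$ be the barycentric coordinate of a vertex $w$. Choose $\lambda>1$ with $1-1/\lambda<1/(1+\dim P)$. The open sets $\{b_w>1-1/\lambda\}$ cover $P$. Let $c>0$ be such that every set of diameter at most $c$ lies in one of them.

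The homothety of center $w$ and ratio $\lambda$ maps $\{b_w>1-1/\lambda\}$ onto the open star $\{b_w>0\}$. So every open set of diameter at most $c$ can be enlarged by the factor $\lambda$ through an open embedding. If $t>c$, use the inclusion. Otherwise, repeat the enlargement until $c<\lambda^it\le\lambda c$. $\square$

**Lemma 3.** *Let $\mu$ be $D$-doubling and $0<\theta\le1/2$. Suppose that for each $x$ and each $s\le\tau(x)$ there is $y$ with $\theta s\le|xy|\le s/2$. Then **H1** holds for all $m<\inf_x\mu(B(x,\tau(x)))$, with $L$ depending only on $D$ and $\theta$.*

*Proof.* Put $r=r_m(x)$, so that $r\le\tau(x)$. Since $\mu(B(x,2r))>m$, doubling gives the lower bound.

For $s\le r$, take $y$ as in the statement. The balls $B(x,\theta s/2)$ and $B(y,\theta s/2)$ are disjoint subsets of $B(x,s)$, and $B(x,s)\subset B(y,2s)$. By doubling, $\mu(B(x,\theta s/2))\le(1-c)\mu(B(x,s))$ for some $c=c(D,\theta)>0$. Iterating from $s=r$ gives the upper bound. $\square$

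*Proof of Corollary 1.* Let $s\le\tau(x)$. The set $\psi(B(x,s))$ has diameter at most $t=2\Lambda s/\tau(x)$. If $t\le2$, compose $\psi$ with the map of Lemma 2. Otherwise keep $\psi$. In both cases we get an open embedding of $B(x,s)$ in $P$ which is $\Lambda'$-bi-Lipschitz for the distance $|yz|/s$, with $\Lambda'=\Lambda'(P,\Lambda)$. For $m<v$ we have $r_m(x)\le\tau(x)$, so **H2** holds.

Suppose that no $y$ satisfies $\theta s\le|xy|\le s/2$. Then $B(x,\theta s)$ is open and compact, so its image contains a component of $P$. That image has diameter at most $2\Lambda'\theta$. This is impossible for small $\theta$, because $P$ has no isolated point. Lemma 3 now gives **H1**. Points (i) and (ii) follow from Theorem 1, with the Borel-Cantelli lemma for (i). $\square$

## 3 Rigidity of the neighbor table

**Theorem 2.** *For every polyhedron $P$, every $A\ge1$ and every $\varepsilon>0$ there is $\delta\in(0,1/2]$ with the following property. If $(Z,r,(z_i))$ and $(Z',r',(z'_i))$ are $(P,A,\delta)$-realizations of the same table, then there is a homeomorphism $h:Z\to Z'$ with*
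$$|h(z_i)\,z'_i|\le\varepsilon\,r'(z'_i)\quad\text{for all }i.$$

The number $\delta$ depends neither on $n$ and $k$ nor on the range of $r$ and $r'$. We use one external result, in the following form.

**Siebenmann's deformation theorem** ([21]; see also [16, Section 4]). *Let $P$ be a polyhedron and $C\subset U\subset P$, with $C$ compact and $U$ open. There is a compact set $C^*\subset U$ such that, for every $\varepsilon>0$, some $\eta>0$ has the following property. For every open embedding $e:U\to P$ that moves points by at most $\eta$, there is an open embedding $e_1:U\to P$ that moves points by at most $\varepsilon$, is the identity on $C$, and equals $e$ on $U\setminus C^*$.*

We also use that $P$ is uniformly locally path connected: close points are joined by a path of small diameter.

**Lemma 4.** *Let $g$ be an open embedding into a metric space, defined on an open set containing a compact ball $\bar B(x,b)$. A connected set which contains $g(x)$ and misses the image of the sphere $\{y:|xy|=b\}$ is contained in $g(B(x,b))$.*

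*Proof.* It has the same intersection with the open set $g(B(x,b))$ as with the closed set $g(\bar B(x,b))$. $\square$

**Lemma 5.** *For all $a,\varepsilon>0$ there is $\eta>0$ with the following property. Let $C\subset P$ be compact, and let $e$ be an open embedding in $P$ of the open $a$-neighborhood of $C$ that moves points by at most $\eta$. Then some homeomorphism $H$ of $P$ moves points by at most $\varepsilon$ and equals $e$ on $C$.*

*Proof.* Fix a finite cover of $P$ by compact sets of diameter less than $a/2$. Let $C_1$ be the union of those which meet $C$, and let $U$ be its open $a/2$-neighborhood. The map $e$ is defined on $U$. Only finitely many pairs $(C_1,U)$ occur, so it is enough to find $\eta$ for each.

Let $C^*$ and $e_1$ be given by Siebenmann's theorem for $(C_1,U)$. Choose $b>0$ such that $\bar B(x,b)\subset U$ for all $x\in C^*$. When $\eta$ is small, $e_1$ can be taken close to the inclusion. For $x\in C^*$, the points $e(x)$ and $e_1(x)$ are then joined by a path in $B(x,b/2)$. This path misses the images by $e$ and by $e_1$ of the sphere of radius $b$ about $x$. By Lemma 4, $e_1(x)\in e(U)$ and $e(x)\in e_1(U)$. Hence $e(U)=e_1(U)$.

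Put $H=e\circ e_1^{-1}$ on $e_1(U)$, and let $H$ be the identity on $P\setminus e_1(C^*)$. These two open sets cover $P$, and the definitions agree on their intersection. So $H$ is a continuous bijection of the compact set $P$. It has the required properties when $\eta$ is small. $\square$

We now suppose that Theorem 2 fails. There is then a sequence of counterexamples with $P,A,\varepsilon$ fixed and $\delta\to0$. We omit its index. A *constant* does not depend on the index or on the points considered. Every $o(1)$ is uniform in these points, and every statement is meant for all large indices.

We first remove the variations of scale, using a version of the distance ratio metric of [14]:
$$\rho(x,y)=2\log\Big(1+\frac{|xy|}{\min(r(x),r(y))}\Big).$$
Since $r(z)\le r(x)+|xz|$, we have
$$\Big(1+\frac{|xz|}{r(x)}\Big)\Big(1+\frac{|zy|}{r(z)}\Big)\ge1+\frac{|xy|}{r(x)}.$$
Together with the same inequality for $x$ and $y$ exchanged, this shows that $\rho$ is a metric. It defines the topology of $Z$. Define $\rho'$ on $Z'$ in the same way.

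If $\rho(x,y)<1$, then $|xy|<0.65\min(r(x),r(y))$. So the unit $\rho$-ball about $x$ lies in the ball of **R1**, and on it $\rho(y,z)$ is comparable to $|yz|/r(x)$. **Until the end of this section, balls in $Z$ and $Z'$ refer to $\rho$ and $\rho'$.** By **R1** we have open embeddings
$$\psi_x:B(x,1)\to P,\qquad\psi'_{x'}:B(x',1)\to P.$$
All these maps and their inverses have a common modulus of continuity.

For $x\in Z$, use **R2** to choose $i$ with $\rho(x,z_i)=o(1)$, and put $F(x)=z'_i$. The map $F$ need not be continuous. But **R3**, applied in both spaces, gives the following.

- **F1:** For every $b>0$ there is a constant $a>0$ such that $\rho(x,y)<a$ implies $\rho'(Fx,Fy)<b$, and $\rho'(Fx,Fy)<a$ implies $\rho(x,y)<b$.
- **F2:** $\rho'(Fz_i,z'_i)=o(1)$. Hence, by **R2**, every point of $Z'$ is within $o(1)$ of $F(Z)$.

A map $g$ from a subset of $Z$ to $Z'$ is *close to $F$* if $\rho'(gx,Fx)=o(1)$ on its domain.

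**Lemma 6.** *For every $b\in(0,1/4]$ there is a constant $a>0$ such that:*

*(i) for $y\in B(x,1/2)$, the set $\psi_x(B(y,b))$ contains the ball of $P$ with center $\psi_x(y)$ and radius $a$, and the same holds in $Z'$;*

*(ii) two points of $Z'$ at distance less than $a$ are joined by a path of diameter at most $2b$;*

*(iii) if $g$ is an open embedding close to $F$ whose domain contains $\bar B(y,b)$, then $g(B(y,b))\supset B(Fy,a)$.*

*Proof.* (i) The image of the sphere of radius $b$ about $y$ stays at least a constant distance from $\psi_x(y)$. Points of $P$ close enough to $\psi_x(y)$ are joined to it by a path of smaller diameter. Apply Lemma 4.

(ii) Join the images of the two points by a short path in the chart centered at the first point. By (i), this path pulls back into the ball of radius $b$ about that point.

(iii) By **F1**, the image by $g$ of the sphere of radius $b$ about $y$ stays at least a constant distance from $Fy$. Also $g(y)$ is within $o(1)$ of $Fy$. By (ii), if $a$ is small, each point of $B(Fy,a)$ is joined to $g(y)$ by a path which misses that image. Apply Lemma 4. $\square$

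**Lemma 7.** *There is a constant $s\in(0,1/24]$ such that, for every $x\in Z$, there is an open embedding $g_x:B(x,6s)\to Z'$ close to $F$, uniformly in $x$.*

*Proof.* Write $\psi=\psi_x$ and $\psi'=\psi'_{Fx}$. By Lemma 6(i) and **F1**, there is a constant $b>0$ such that the ball $B_P(\psi x,3b)$ of $P$ lies in $\psi(B(x,1/4))$ and is mapped by $F\psi^{-1}$ into $B(Fx,1/2)$. So $f=\psi'F\psi^{-1}$ is defined on this ball. Choose a constant $s\le1/24$ with $\psi(B(x,6s))\subset B_P(\psi x,b)$.

Suppose that the lemma fails for this $s$. Then, for some $\eta>0$ and along a subsequence, there are points $x$ for which no open embedding of $B(x,6s)$ is within $\eta$ of $F$. After a further extraction, $\psi x$ converges to a point $p\in P$.

The maps $f$ are defined on $\bar B_P(p,2b)$ and are asymptotically equicontinuous by **F1**. By the diagonal argument of the Arzelà-Ascoli theorem, a subsequence converges uniformly to a continuous map $f_\infty$. The second half of **F1** shows that $f_\infty$ is injective.

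Let us show that $f_\infty$ is open on $B_P(p,2b)$. Take a closed ball $\bar B_P(w,b_1)$ inside this set. Let $q\in P$ be close enough to $f_\infty(w)$, in terms of $b_1$ only. By Lemma 6(i), $q=\psi'(y')$ for a point $y'$ near $F\psi^{-1}(w)$. By **F2**, $y'$ is within $o(1)$ of a point $Fy$. By **F1**, $y$ is near $\psi^{-1}(w)$, and so $\psi y\in\bar B_P(w,b_1)$. Since $f(\psi y)\to q$, compactness gives $q\in f_\infty(\bar B_P(w,b_1))$. This proves openness.

By Lemma 6(i), the map $\psi'^{-1}f_\infty\psi$ is defined on $B(x,6s)$ for large indices. It is an open embedding within $o(1)$ of $F$, which is a contradiction. $\square$

**Lemma 8.** *There is an open embedding $h:Z\to Z'$ close to $F$.*

*Proof.* Let $E$ be a maximal $s$-separated subset of $Z$. A chart sends the points of $E$ in a unit ball to a uniformly separated subset of $P$. Their number is therefore at most a constant $N$. So $E$ can be colored with $N$ colors in such a way that distinct points of the same color are at distance at least $1$.

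Let $E_c$ be the set of points of color at most $c$, and put
$$s_c=2s-cs/N,\qquad U_c=\{y:\rho(y,E_c)<s_c\}.$$
Then $U_0=\emptyset$ and $U_N=Z$. We construct, by induction on $c$, open embeddings $h_c:U_c\to Z'$ close to $F$. Since $N$ is a constant, the errors remain $o(1)$.

**First step: correcting the local maps.** Suppose that $h_c$ is given, and let $x$ have color $c+1$. Put
$$C_x=\{y\in\bar B(x,3s):\rho(y,E_c)\le s_{c+1}\}.$$
The open $s/N$-neighborhood $V$ of $C_x$ lies in $U_c\cap B(x,4s)$. By Lemma 6(iii), $h_c(V)$ lies in the image of $g_x$. So $e=g_x^{-1}h_c$ is an open embedding of $V$, and by **F1** it moves points by $o(1)$.

By Lemma 6(i), $\psi_x(V)$ contains a neighborhood of $\psi_x(C_x)$ of constant radius. Lemma 5 gives a homeomorphism $H$ of $P$ that moves points by $o(1)$ and equals $\psi_xe\psi_x^{-1}$ on $\psi_x(C_x)$. By Lemma 6(i) again, the map
$$\tilde g_x=g_x\,\psi_x^{-1}H\psi_x$$
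is defined on $B(x,4s)$. It is an open embedding close to $F$, and it equals $h_c$ on $C_x$.

**Second step: gluing.** Put $W=\{y:\rho(y,E_c)<s_{c+1}\}$. Define $h_{c+1}=h_c$ on $W$, and $h_{c+1}=\tilde g_x$ on $B(x,s_{c+1})$ for each $x$ of color $c+1$. The balls $B(x,3s)$ are pairwise disjoint, and $W\cap B(x,3s)\subset C_x$. So the definitions agree on overlaps, and
$$h_{c+1}=\tilde g_x\quad\text{on }U_{c+1}\cap B(x,3s).\tag{2}$$
The map $h_{c+1}$ is continuous, open, and close to $F$.

Suppose that $h_{c+1}(y)=h_{c+1}(z)$. By **F1**, $\rho(y,z)=o(1)$. If both points lie in $W$, then $y=z$ because $h_c$ is injective. Otherwise one of them lies in a ball $B(x,s_{c+1})$. Both then lie in $B(x,3s)$, and (2) gives $y=z$. So $h_{c+1}$ is injective, and $h=h_N$ is the required map. $\square$

*Proof of Theorem 2.* The set $h(Z)$ is open and compact in $Z'$. By **F2** and Lemma 6(ii), every point of $Z'$ is joined to it by a path. Hence $h(Z)=Z'$, and $h$ is a homeomorphism. By **F2**, $\rho'(hz_i,z'_i)=o(1)$, so that $|h(z_i)z'_i|=o(1)\,r'(z'_i)$. This contradicts the choice of the sequence. $\square$

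## 4 Using the table to build a complex homeomorphic to $S$

The estimator of Theorem 1 needs $P$ and $L$, and its definition is not effective. We now give a rule that needs neither and returns a complex.

A homeomorphism $\phi:Q\to S$ is *quasisymmetric* if, for some homeomorphism $\eta$ of $[0,\infty)$,
$$|pq|\le t|pq'|\quad\text{implies}\quad|\phi(p)\phi(q)|\le\eta(t)\,|\phi(p)\phi(q')|$$
(see [15]). Bi-Lipschitz maps are quasisymmetric. The quasisymmetric images of polyhedra include compact smooth submanifolds, with or without boundary, and fractal sets such as the closed Koch snowflake domain.

**Theorem 3.** *There is an algorithm which takes $n$, $k$ and the neighbor table, and returns a finite simplicial complex $K_n$ and points $p_1,\dots,p_n\in|K_n|$, with the following property. Suppose that $k/\log n\to\infty$ and $k/n\to0$. Let $S$ be a quasisymmetric image of a polyhedron without isolated points, and let $\mu$ be doubling. Then almost surely, for all large $n$, there are homeomorphisms $h_n:|K_n|\to S$, and they can be chosen so that*
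$$\max_i\frac{|h_n(p_i)\,X_i|}{r_{k/n}(X_i)}\longrightarrow0.$$

The algorithm thus also places each observation in the complex, with an error negligible compared with the size of its neighborhood.

Let $\delta_n=1/q$, where $q$ is the least integer $q\ge2$ with $2^q\ge k/\lceil\log_2n\rceil$. Then $\delta_n\to0$, and $k\delta_n^L/\log n\to\infty$ for every $L$. Fix an effective enumeration of the pairs $(K,A)$, where $A\ge1$ is an integer and $K$ is a finite complex realized in a standard simplex.

**Definition 3.** The pair $(K,A)$ *fits* the table if there are $p_1,\dots,p_n\in|K|$ and $s_1,\dots,s_n\in(0,1]$ such that **R2** and **R3** hold with $A$, $\delta_n$ and the function
$$r(p)=\min\Big(1,\ \min_i\,(s_i+|pp_i|)\Big).$$

This is a first-order statement over the reals with rational coefficients. By Tarski's theorem [23] it can be decided, and algebraic points $p_i$ can be found when it is true. The algorithm tests the first $n$ pairs and returns the first one that fits, with its points. If none fits, it returns a single vertex.

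We now prove Theorem 3. Let $\phi:Q\to S$ be quasisymmetric. A simplicial isomorphism is bi-Lipschitz, so we may assume that $Q=|K^*|$ is realized in a standard simplex. Put $\nu(E)=\mu(\phi(E))$, and let $r^\nu_m$ be the radius associated with $\nu$.

**Lemma 9.** *There is $L$ such that, for all small $m$, both $\mu$ and $\nu$ satisfy **H1**, and*
$$\frac{|pq|}{r^\nu_m(p)}\sim_L\frac{|\phi(p)\phi(q)|}{r_m(\phi(p))}\qquad\text{for all }p,q\in Q.\tag{3}$$

*Proof.* Let $p\ne q$, $s=|pq|$ and $\sigma=|\phi(p)\phi(q)|$. Quasisymmetry gives
$$B(\phi(p),\sigma/\eta(1))\subset\phi(B(p,s))\subset\phi(B(p,2s))\subset B(\phi(p),2\eta(2)\sigma).$$
Since $\mu$ is doubling, the masses $\nu(B(p,s))$, $\nu(B(p,2s))$ and $\mu(B(\phi(p),\sigma))$ are comparable, uniformly in $p$ and $q$.

Both $Q$ and $S$ have finitely many components, none reduced to a point. So in both spaces all spheres of small enough radius are nonempty. It follows that $\nu$ is doubling at small radii. At larger radii this is automatic, by compactness. Lemma 3 gives **H1** for both measures and all small $m$. Finally, **H1** compares each side of (3) with the corresponding mass divided by $m$, and the two masses are comparable. $\square$

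*Proof of Theorem 3.* Put $m=k/n$ and $Y_i=\phi^{-1}(X_i)$. The $Y_i$ form a sample of $\nu$. By Lemmas 1 and 9 and the Borel-Cantelli lemma, almost surely for large $n$, with $\delta=\delta_n$:

- $(Q,r^\nu_m,(Y_i))$ satisfies **R2**;
- $(S,r_m,(X_i))$ satisfies **R3** for the observed table, with a fixed constant.

By (3), $(Q,r^\nu_m,(Y_i))$ then also satisfies **R3** for the observed table, with a fixed integer $A^*$. Moreover $r^\nu_m\le1$ for large $n$, because $m\to0$.

In Definition 3, take $p_i=Y_i$ and $s_i=r^\nu_m(Y_i)$. The Lipschitz property gives $r\ge r^\nu_m$, with equality at the points $Y_i$. So $(K^*,A^*)$ fits. If $j^*$ is its index in the enumeration, the pair returned has index at most $j^*$.

Let $P$ be the disjoint union of the first $j^*$ polyhedra. By Lemma 2, all balls of radius at most $1$ in these polyhedra have $(P,A)$-charts, for a fixed $A$. After increasing $A$, both the output of the algorithm and $(Q,r^\nu_m,(Y_i))$ are $(P,A,\delta_n)$-realizations of the table.

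Since $\delta_n\to0$, Theorem 2 gives homeomorphisms $g_n:|K_n|\to Q$ with
$$\max_i|g_n(p_i)Y_i|/r^\nu_m(Y_i)\to0.$$
Take $h_n=\phi\circ g_n$ and apply (3). $\square$

## 5 Lower bounds

For a density $f$ on $\mathbb R^d$, put $S^-_\varepsilon=\{x:B(x,\varepsilon)\subset S\}$, where the balls are those of $\mathbb R^d$. The hypotheses of [1] are the following.

- **P1:** $S=\{f>0\}$ is a compact $d$-manifold with boundary.
- **P2:** For some $\alpha>0$, all small $\varepsilon$ and all $x\in S$, the volume of $B(x,\varepsilon)\cap S$ is at least $\alpha\varepsilon^d$.
- **P3:** The inner and outer Minkowski contents of $S$ are finite and equal.
- **P4:** $S^-_\varepsilon$ is homeomorphic to $S$ for all small $\varepsilon$.
- **P5:** $f$ is bounded above and away from zero on $S$.

**Theorem 4.** *Let $d\ge2$, and allow estimators to use the coordinates of the sample.*

*(i) There are $\Lambda,D,c>0$ such that the following holds for all small $v$ and all $n\le cv^{-1}\log(1/v)$. Every estimator of the homeomorphism type errs with probability at least $1/3$ for some uniform distribution on a smooth domain of $\mathbb R^d$ that satisfies the assumptions of Corollary 1 with $P=[0,1]^d$, $\Lambda$, $D$ and $v$.*

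*(ii) No sequence of estimators of the homeomorphism type is consistent in probability for all uniform distributions satisfying **P1**–**P5**.*

*Proof of (i).* This is a coupon collector argument, as in [7]. Let $S_0$ be the closed unit ball. For small $s$, choose $M\ge c_1s^{-d}$ disjoint open balls of radius $s$ centered in $B(0,1/2)$. Let $S_j$ be $S_0$ minus the $j$-th ball. For $j\ge1$, $S_j$ and $S_0$ have different homology.

A ball of radius $\tau=s/2$ meets at most one boundary sphere, which polar coordinates flatten with bounded distortion. So all these sets satisfy the assumptions of Corollary 1, with $\Lambda,D$ depending only on $d$ and with $v=c_2s^d$.

Put $p=s^d$. The uniform mixture of the laws of the sample under $S_1,\dots,S_M$ has, with respect to its law under $S_0$, the density
$$W=\frac{(1-p)^{-n}}M\sum_{j=1}^M\mathbf 1\{\text{the }j\text{-th ball contains no observation}\}.$$
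Since $(1-2p)^n\le(1-p)^{2n}$, we have $\operatorname{Var}W\le(1-p)^{-n}/M$. If $n\le\log(1/p)/(4p)$, this is at most $\sqrt p/c_1$. For small $v$, the total variation distance between the two laws is therefore at most $1/3$. The errors under $S_0$ and under the mixture then add up to at least $2/3$. $\square$

For (ii), we start with $d=2$ and the square $\Sigma=[-1,1]\times[0,2]$. Let $0<a\le1/4$, $h=a/100$ and $0<w\le h/2$. The *keyhole* with parameters $(a,w)$ is the union of a *head*, the open disk of center $(a,2h)$ and radius $h$, and a *slit*, the rectangle $(a-w,a+w)\times[0,2h)$.

Given parameters $(a_j,w_j)$ with $a_{j+1}\le a_j/4$, let $S_\infty$ be $\Sigma$ minus all the keyholes. Let $S_j$ be $\Sigma$ minus the first $j-1$ keyholes and the $j$-th head.

**Lemma 10.** *$S_\infty$ is a closed disk and each $S_j$ is a closed annulus. Their uniform distributions satisfy **P1**–**P5**.*

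*Proof.* The keyholes have disjoint closures and summable perimeters. So $S_\infty$ is bounded by one rectifiable Jordan curve, and $S_j$ by two. This gives the first assertion and **P1**. Property **P5** is clear.

**P2.** Put $I_i=(a_i-h_i,a_i+h_i)$ and $G=[-1,1]\setminus\bigcup_iI_i$. The set $G$ contains $[-1,0]$, and each $y>0$ in $G$ lies in an interval of $G$ of length at least $y/2$. Hence $G\cap(y-t,y+t)$ has length at least $t/4$ for $y\in G$ and $t\le1$. Each of our sets contains $G\times[0,2]$.

Let $x=(x_1,x_2)$ belong to the set, and let $\varepsilon\le1$. If $x_1$ is within $\varepsilon/4$ of $G$, the previous bound gives an area at least $\varepsilon^2/32$. Otherwise $x_1\in I_i$ with $h_i\ge\varepsilon/4$. Then $x$ is a corner of a square of side $h_i/2$ contained in the set, pointing away from the axis of the keyhole. This gives an area at least $\varepsilon^2/64$.

**P3.** The $\varepsilon$-neighborhood of a curve of length $\ell$ has area at most $2\varepsilon\ell+\pi\varepsilon^2$. So the two sides of the boundary together contribute at most twice its length to the Minkowski contents. The boundary is made of countably many segments and circular arcs. Keeping finitely many compact subarcs, we see that each side contributes at least the length. Both contents therefore equal the length.

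**P4.** Let $\varepsilon<1/10$. The set $(S_\infty)^-_\varepsilon$ is the square $\Sigma^-_\varepsilon$ minus the open $\varepsilon$-neighborhoods of the keyholes.

There are finitely many keyholes with $3h_i>\varepsilon$. The neighborhood of such a keyhole lies over $(a_i-4h_i,a_i+4h_i)$. At each height in $[\varepsilon,3h_i+\varepsilon)$, its horizontal section is an interval centered at $a_i$. The width of this interval is positive and continuous, and it tends to zero at the top. So this neighborhood cuts a notch, bounded by a simple arc, in the bottom side of $\Sigma^-_\varepsilon$.

The other keyholes lie below height $\varepsilon$. Above that height, the union of their neighborhoods is the region under the graph of a continuous function, because it is bounded by a supremum of equicontinuous circular profiles. Since $a_{i+1}\le a_i/4$ and $h_i=a_i/100$, this region and the notches lie over disjoint intervals. Hence $(S_\infty)^-_\varepsilon$ is bounded by a Jordan curve.

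For $S_j$ and $\varepsilon<h_j/2$, the same description holds, with finitely many notches and one interior round hole. $\square$

*Proof of (ii).* Suppose that $(T_n)$ is consistent. Start with $a_1=1/4$. Once $a_1,\dots,a_j$ and $w_1,\dots,w_{j-1}$ are chosen, $S_j$ is known. Choose $n_j>n_{j-1}$ such that, under $S_j$, $T_{n_j}$ answers "annulus" with probability at least $3/4$. Then choose $w_j$ and $a_{j+1}$ so small that $S_j\setminus S_\infty$ has area at most $1/(4n_j)$, whatever the later choices.

The laws of a sample of size $n_j$ under $S_j$ and under $S_\infty$ are then within $1/4$ in total variation. So under $S_\infty$, $T_{n_j}$ answers "annulus" with probability at least $1/2$, for every $j$. But $S_\infty$ is a disk, which is a contradiction.

For $d\ge3$, multiply all the sets by $J=[0,1]^{d-2}$. The two types still differ by their fundamental groups. Properties **P1**, **P2** and **P5** are preserved. The inner parallel set of a product is the product of the inner parallel sets, which gives **P4** and the inner content. Finally, write $E^\varepsilon$ for the $\varepsilon$-neighborhood of $E$. Then $(S\times J)^\varepsilon$ lies between $(S^\varepsilon\times J)\cup(S\times J^\varepsilon)$ and $S^\varepsilon\times J^\varepsilon$. Their volumes agree to first order in $\varepsilon$, which gives **P3**. $\square$

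## 6 Conclusion and further works

For doubling measures on supports that are locally bi-Lipschitz to a polyhedron without isolated points, the homeomorphism type has the same minimax order of sample size as the homology. The ranks of a logarithmic number of neighbors suffice to find it. The condition on the charts cannot simply be dropped, since the measures in Theorem 4(ii) are doubling.

These results concern the information contained in the neighbor lists. They do not show that the restricted Delaunay complex of [1] is itself homeomorphic to $S$. Three questions remain.

- The constants come from compactness, and the algorithm of Section 4 is an exhaustive search. Explicit constants and a fast algorithm, already in dimension three, would be valuable.
- The proof uses the order within each list. We do not know whether the unweighted $k$-nearest neighbor graph suffices in Theorem 3.
- For manifolds, the finiteness theorems of [25] suggest that **H2** could be replaced by a quantitative local contractibility condition.
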